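# Hash-SVM with the Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many hash bits per sample are needed to reproduce a kernel SVM. The Hash-SVM of Mu, Hua, Fan and Chang builds its hash functions from $m$ landmarks, and its error does not vanish even with infinitely many bits. We give a hashing scheme for arbitrary normalized kernels whose error vanishes for every $m$, uniformly over test points and labelings. We then prove that its worst-case code length is optimal up to a constant factor among all landmark-based encoders and all decoders. For $n$ samples, box constraint $C=\Lambda/n$, solutions of norm at most $R$ and error $\varepsilon$, the optimal length is

$$\Theta\Big(\Big(1+\frac{\min\{R^2,\Lambda^2/m\}}{\varepsilon^2}\Big)\,n\log\Big(1+\frac{\Lambda^2}{n\varepsilon^2}\Big)\Big)$$

under mild restrictions on the parameters. In particular, for large $n$ and $m\ge\Lambda$, the best error achievable with $k$ bits is of order $\Lambda\,(k^{-1/2}+(mk)^{-1/4})$.

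## 1. Introduction

Memory is a main obstacle to training kernel machines on large data sets. Hash-SVM [1] addresses it by replacing each sample with a short code and training a linear SVM on the codes. The codes come from *kernelized random subspace hashing* (KRSH), which projects onto $m$ landmarks and keeps the signs of random projections. They do not depend on the labels, so one set of codes serves many classifiers.

The main theorem of [1] compares the exact prediction function $f$ with the function $\hat f$ defined by the dual solution of the hashed problem. Assuming infinitely many bits, it states that with high probability

$$|f(x)-\hat f(x)|\le C_0\,\mathcal E^{1/4}\big(1+C_1\mathcal E^{1/4}\big),\qquad \mathcal E=\epsilon_0\|K\|_2+\sigma_{m+1}+n_0s_0. \tag{1}$$

Here $\sigma_{m+1}$ is a singular value of the kernel matrix $K$, $n_0$ counts support vectors, and $\epsilon_0,s_0,C_0,C_1$ are positive constants. The bound grows with the number of support vectors and does not cover finite codes. We replace it with two results.

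**An Error Bound That Vanishes with the Code Length:** We hash both the landmark coordinates of a sample and the residual that KRSH discards. Theorem 4.1 gives an explicit number of bits that guarantees $\sup_x|f(x)-\hat f(x)|=O(\varepsilon)$. No term of $\mathcal E$ remains in the error, and the spectrum affects only the code length.

**A Matching Lower Bound for All Hashing Schemes:** Theorem 4.2 shows that the worst-case length cannot be improved, even in its logarithmic factor. The encoders may be arbitrary functions of the sample and the landmarks, and the decoder need not solve an SVM. This is the technical core of the paper.

Section 2 reviews earlier work, Section 3 describes the scheme, and Section 4 states the guarantees. Section 5 discusses limitations. The supplemental material at the end contains the proofs.

## 2. Related Work

Two lines of research are closest to ours.

**SVM Optimization with Approximate Kernels:** Random features [2] and the Nyström method [3] are the standard linearizations. Bounds of the shape (1) go back to Cortes, Mohri and Talwalkar [4]. Zhang et al. [5] recover a primal solution from a randomly projected dual, and our upper bound uses the same comparison of dual optimality conditions. For non-smooth losses, the sharpest general result we know is due to Lacotte and Pilanci [6]. They bound the recovery error of a real-valued subspace method by a restricted singular value of the residual, which in our notation gives $O(C\sqrt{n\|K_\perp\|_2})$. Their lower bounds on recovery concern specific estimators with oblivious linear embeddings.

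The idea of treating a subspace exactly and randomizing the remainder appears in trace estimation [7] and in Gaussian process sampling [8]. We borrow it here.

**Hashing and Bit Complexity:** KRSH and KLSH [9] kernelize Charikar's sign hash [10]. Quantized Fourier features [11, 12, 13] come with kernel approximation guarantees for shift-invariant kernels. Stochastic rounding is used in [11] and by Alon and Klartag [14], whose rounding and coding step we follow. Alon and Klartag determine the number of bits needed to preserve all pairwise inner products. Space bounds for SVMs [15, 16] concern the objective function and a single summary of the whole data set.

The logarithmic factor in our lower bound uses augmented indexing [17] with geometric scales, as in [18]. To our knowledge, no earlier work determines the bits per sample needed to recover an SVM, or how that number depends on the landmarks.

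## 3. The Proposed Algorithm

**Notations:** Let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\kappa(x,x)=1$. Write $\Phi=[\phi(x_1),\dots,\phi(x_n)]$, $K=\Phi^\top\Phi$ and $\Lambda=nC$. For labels $y\in\{\pm1\}^n$, the SVM dual in signed variables is

$$\min_\beta\ \tfrac12\beta^\top K\beta-y^\top\beta\quad\text{s.t.}\quad 0\le y_i\beta_i\le C,\quad \textstyle\sum_i\beta_i=0. \tag{2}$$

Both theorems below also hold without the equality constraint. For a minimizer $\beta^*$, put $w_y=\Phi\beta^*$ and $f(x)=\langle w_y,\phi(x)\rangle$. Since $0$ is feasible, optimality gives $\|w_y\|^2\le y^\top\beta^*\le\Lambda$.

Given landmarks $z_1,\dots,z_m$, let $\Pi$ be the projection onto the span of their feature vectors, and set

$$K_\perp=\Phi^\top(I-\Pi)\Phi,\qquad \Gamma=I+\textstyle\sum_l\phi(z_l)\phi(z_l)^\top .$$

Let the columns of $V$ be an orthonormal eigenbasis of $\Gamma$ in that span, with eigenvalues $1+\lambda_j$. Then $\sum_j\lambda_j=m$. The letter $c$ denotes absolute constants that may change from line to line.

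### 3.1. Bias of the Hamming Surrogate

No analysis of KRSH can give a vanishing error, so the scheme itself must change.

**Proposition 3.1.** *For $C\ge2$ there is a two-point training set on which Hash-SVM with KRSH has error $1/4$, even with infinitely many bits and both points as landmarks.*

*Proof.* Take opposite labels and $\kappa(x_1,x_2)=1/2$. Then $\beta^*=(2,-2)$ and $f(x_1)=1$. The angle between the points is $\pi/3$, so the limiting surrogate value is $1-\frac2\pi\cdot\frac\pi3=\frac13$. This gives $\hat\beta=(\frac32,-\frac32)$ and $\hat f(x_1)=\frac34$. □

### 3.2. Kernelized Residual Hashing

Let $G$ be a Gaussian projection from the feature space to $\mathbb R^p$, with independent $N(0,1/p)$ entries in an orthonormal basis. Equivalently, $x\mapsto G\phi(x)$ consists of $p$ independent Gaussian processes with covariance $\kappa/p$. Define

$$Su=\big(V^\top u,\ G(I-\Pi)u\big).$$

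> **Algorithm 1** Kernelized Residual Hashing
>
> **Input:** landmarks, projection count $p$, step sizes $\delta_1,\delta_2$.
>
> **Generating the hash function:** Compute $V$ and the $\lambda_j$ from the kernel matrix of the landmarks. Draw $G$.
>
> **Hashing a sample $x$:**
> 1. Compute $S\phi(x)$. Give coordinate $j$ of the first block the step $\delta_1/\sqrt{1+\lambda_j}$, and each coordinate of the second block the step $\delta_2$.
> 2. Round each coordinate to one of the two adjacent multiples of its step, without bias and with fresh randomness. Call the result $\psi(x)$.
> 3. Store the integer multipliers in an Elias code [19], which spends $O(\log(2+|j|))$ bits on the integer $j$.

### 3.3. Training a Linear SVM on the Codes

Let $\Psi=[\psi(x_1),\dots,\psi(x_n)]$, and let $\hat\beta$ be any solution of (2) with $\Psi^\top\Psi$ in place of $K$. This is a linear SVM on the decoded vectors. It defines two predictors:

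$$\hat f(x)=\langle\Phi\hat\beta,\phi(x)\rangle,\qquad \tilde f(x)=\langle\Psi\hat\beta,\psi(x)\rangle .$$

The first is the one analyzed in (1). The second uses only codes.

## 4. Algorithm Analysis

**Hashed SVM versus Exact SVM:** Fix $\varepsilon>0$ and $0<\eta\le1/3$, and put

$$n_*=\min\{n,\Lambda^2/\varepsilon^2\},\qquad L=\ln(n/\eta),\qquad \mu=\varepsilon^2/(nC^2).$$

**Theorem 4.1.** *Fix the data and the landmarks, and assume $m,L\le n_*$. Choose $\varepsilon\le\rho\le\tau$ and $r$ with*

$$L+\operatorname{tr}\big(K_\perp(K_\perp+\mu I)^{-1}\big)\le r\le 2n_* .$$

*Run Algorithm 1 with $\delta_1=\varepsilon^2/(\tau\Lambda)$, $\delta_2=\varepsilon^2/(\rho\Lambda)$ and $p=\lceil c_0r\rho^2/\varepsilon^2\rceil$, where $c_0$ is a large absolute constant. Call $y$ admissible if $\|(I-\Pi)w_y\|\le\rho$ and $\|\Gamma^{-1/2}w_y\|\le\tau$. Each of the following holds with probability at least $1-\eta$.*

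*(a) Every training sample receives at most*

$$k=O\Big(m\log\Big(2+\frac{\tau\Lambda}{\varepsilon^2\sqrt m}\Big)+\frac{r\rho^2}{\varepsilon^2}\log\Big(2+\frac{\Lambda^2}{r\varepsilon^2}\Big)\Big) \tag{3}$$

*bits, and $\sup_x|f(x)-\hat f(x)|\le c\varepsilon$ for all admissible $y$ simultaneously. The first term of (3) is zero if $m=0$.*

*(b) For a fixed admissible $y$ and a fixed $x$, $|f(x)-\tilde f(x)|\le c\varepsilon$.*

*(c) If the second block is omitted, then (a) holds without the second term of (3) and with error $c\,(\varepsilon+C\sqrt{n\|K_\perp\|_2})$.*

The choice $r=2n_*$ is always allowed, because the trace is at most $\min\{n,n/\mu\}=n_*$. Fast spectral decay gives much shorter codes. For example, suppose $\operatorname{tr}K_\perp\le\mu$. Then every labeling is admissible for $\rho=\varepsilon$ and $\tau=\Lambda$, we may take $r=L+1$, and $O((m+L)\log(2+\Lambda/\varepsilon))$ bits suffice.

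Part (c) needs only $m$ kernel evaluations per sample, like KRSH. It is a finite-precision form of the subspace bound of [6]. Part (a) removes the subspace error as well.

**How Many Hash Bits Are Necessary?** An *$(m,k)$-scheme* operates as follows.

1. It draws a random seed independently of the data. The seed selects at most $m$ training indices as landmarks.
2. Sample $i$ receives $k$ bits, computed in any way from $i$, $x_i$, the seed and the landmark points.
3. A decoder receives the seed, the landmarks, all codes and a labeling $y$. It outputs any $\hat\beta\in\mathbb R^n$, which defines $\hat f(x)=\langle\Phi\hat\beta,\phi(x)\rangle$.

This covers KRSH, KLSH, and quantized Fourier or uniformly sampled Nyström features, where $m$ counts the samples inspected to build the hash function.

A scheme is *$(\varepsilon,R)$-accurate* if, for every $x_1,\dots,x_n$, with probability at least $1/2$,

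$$\sup_x|f(x)-\hat f(x)|\le\varepsilon\quad\text{for all $y$ with }\|w_y\|\le R .$$

Let $k^*$ be the least $k$ such that every normalized kernel has an $(\varepsilon,R)$-accurate $(m,k)$-scheme. Taking $R=\sqrt\Lambda$ includes all labelings.

**Theorem 4.2.** *There is an absolute constant $c_*>0$ with the following property. Suppose that $\varepsilon\le c_*$, $n\ge1/c_*$, $0\le m\le c_*n$, $7\le R\le\sqrt\Lambda$ and $\ln(10n)\le\Lambda^2/\varepsilon^2$. Then*

$$k^*=\Theta\Big(\Big(1+\frac{\min\{R^2,\Lambda^2/m\}}{\varepsilon^2}\Big)\,n\log\Big(1+\frac{\Lambda^2}{n\varepsilon^2}\Big)\Big), \tag{4}$$

*with absolute implied constants and $\Lambda^2/0=\infty$. Algorithm 1 with uniformly sampled landmarks attains this bound.*

**Landmarks versus Bits:** For $R=\sqrt\Lambda$, $m\ge\Lambda$ and $n\ge\Lambda^2/\varepsilon^2$, formula (4) becomes

$$k^*=\Theta\Big(\frac{\Lambda^2}{\varepsilon^2}+\frac{\Lambda^4}{m\varepsilon^4}\Big),$$

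which does not depend on $n$. We can compare this with the two earlier routes to such a guarantee.

- *Subspace methods.* The bound $C\sqrt{n\|K_\perp\|_2}$ can be of order $\Lambda/\sqrt m$ for every $m$-dimensional subspace, for example on $2m$ orthogonal clusters of equal size. For $k\ge m$ our error is $O(\Lambda(mk)^{-1/4})$, smaller by a factor of order $(k/m)^{1/4}$.
- *Inner product sketches.* The optimality conditions of (2) give $\|\Phi(\hat\beta-\beta^*)\|^2\le\Lambda^2\max_{ij}|K_{ij}-\hat K_{ij}|$ for a surrogate matrix $\hat K$. For large $n$, the optimal sketch of [14] then needs order $\Lambda^4\varepsilon^{-4}\log n$ bits. For $m\le\Lambda^2/\varepsilon^2$ we save a factor of order $m\log n$.

For $C=1$, formula (4) gives $k^*=\Theta(nR^2\varepsilon^{-2}\log(n/\varepsilon^2))$. Compact codes in that regime therefore require assumptions on the data, such as the spectral decay used by Theorem 4.1.

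## 5. Limitations and Future Work

Our results concern code length, and we report no experiments. The second block of Algorithm 1 is a matrix product when the features are explicit. With only a kernel oracle it requires Gaussian process sampling, which can take cubic time in $n$. Also, our SVM is linear in the decoded integers rather than in the raw bits.

The lower bound is proved for the linear kernel on a high-dimensional sphere, and particular kernels may be easier. It concerns error that is uniform in $x$. When $n$ is at least a constant times $\Lambda^2/\varepsilon^2$, it also uses the requirement that one set of codes serve all labelings. We leave open the case of a single labeling fixed in advance in that regime, and the case $m>c_*n$.

## Supplemental Material

We use two standard facts. For $t\ge1$, each holds with probability at least $1-e^{-t}$.

**(F1)** The sample covariance $\hat\Sigma$ of $p$ independent $N(0,\Sigma)$ vectors satisfies $\|\hat\Sigma-\Sigma\|\le c(\sqrt{\|\Sigma\|a/p}+a/p)$, where $a=\operatorname{tr}\Sigma+t\|\Sigma\|$ [20].

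**(F2)** Let $A$ have $s$ columns and independent centered entries in $[-1,1]$. Let $Q$ be a fixed orthogonal projection of rank $s'$. Then $\|QA\|\le c\sqrt{s+s'+t}$. This is Hoeffding's inequality applied on $1/4$-nets of the two unit spheres, as in [21, Theorem 4.4.5].

## A. Upper Bounds

### A.1. Proof of Theorem 4.1

We use at most five random events, each with failure probability at most $\eta/5$.

**Projection.** Let $B=(I-\Pi)\Phi$ and $W=B(K_\perp+\mu I)^{-1/2}$. For part (b), append the column $(I-\Pi)\phi(x)$ to $W$. Then $\|W\|^2\le2$ and $\|W\|_F^2\le r+1$. For $c_0$ large, (F1) gives

$$\|W^\top(G^\top G-I)W\|\le\varepsilon/(4\rho).$$

If $\|a\|_\infty\le C$, then $Ba=W\xi$ for a vector $\xi$ with $\|\xi\|^2=\|Ba\|^2+\mu\|a\|^2\le\|Ba\|^2+\varepsilon^2$. The first block of $S$ is an isometry on the landmark span. Hence, for all $\|a\|_\infty,\|a'\|_\infty\le C$,

$$|\langle S\Phi a,S\Phi a'\rangle-\langle\Phi a,\Phi a'\rangle|\le\frac{\varepsilon}{4\rho}\sqrt{\|Ba\|^2+\varepsilon^2}\sqrt{\|Ba'\|^2+\varepsilon^2}. \tag{5}$$

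Since $p\ge c_0L$, Gaussian concentration also gives $\|G(I-\Pi)\phi(x_i)\|\le2$ for all $i$, and likewise for the test point in (b).

**Code length.** By concavity, at most $s$ integers with total absolute value at most $a$ take $O(s\log(2+a/s))$ bits. In the first block the total is at most $m+\sqrt{2m}/\delta_1$, by Cauchy–Schwarz and $\sum_j(1+\lambda_j)\le2m$. In the second it is at most $p+2\sqrt p/\delta_2$. Substituting the parameters gives (3).

**Rounding.** Let $T=\operatorname{diag}(\sqrt{1+\lambda_j})$. The two blocks of $E=\Psi-S\Phi$ are $\delta_1T^{-1}E_1$ and $\delta_2E_2$. Given $G$, the entries of $E_1$ and $E_2$ are independent, centered and bounded by 1. Let $Q$ project onto the column space of $GB$. Since $m,L\le n$, (F2) gives

$$\|E_1\|\le c\sqrt n,\qquad\|QE_2\|\le c\sqrt n,\qquad\|E_2\|\le c\sqrt{n+p}.$$

Let $y$ be admissible and $w=w_y$. Then $\|T^{-1}V^\top w\|\le\tau$, and (5) gives $\|GB\beta^*\|\le2\rho$. If $\|a\|_\infty\le C$, then $\|a\|\le\Lambda/\sqrt n$. Using $r\le2n$, we obtain

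$$\|Ea\|\le c\Lambda\big(\delta_1+\delta_2\sqrt{1+p/n}\big)\le c\varepsilon,\qquad |\langle Ea,Sw\rangle|\le c\Lambda(\delta_1\tau+\delta_2\rho)\le c\varepsilon^2. \tag{6}$$

None of the events so far depends on $y$.

**Part (a).** Put $\Delta=\hat\beta-\beta^*$ and $v=\Phi\Delta$. Then $\|\Delta\|_\infty\le C$. The two dual problems have the same feasible set, so their optimality conditions give

$$\langle\Psi\Delta,\Psi\hat\beta\rangle\le y^\top\Delta\le\langle v,w\rangle .$$

Substituting $\hat\beta=\beta^*+\Delta$ and $\Psi=S\Phi+E$ yields

$$\|\Psi\Delta\|^2\le\big(\langle v,w\rangle-\langle Sv,Sw\rangle\big)-\langle E\Delta,Sw\rangle-\langle\Psi\Delta,E\beta^*\rangle. \tag{7}$$

By (5) and (6), the right side is at most $c\varepsilon(\|v\|+\|\Psi\Delta\|+\varepsilon)$.

Inequality (5) also gives $\|Sv\|^2\ge\frac34\|v\|^2-\frac14\varepsilon^2$. Thus $\|v\|\le2\|Sv\|+\varepsilon\le2\|\Psi\Delta\|+c\varepsilon$. Together these imply $\|\Psi\Delta\|\le c\varepsilon$ and $\|v\|\le c\varepsilon$. Finally, $|f(x)-\hat f(x)|\le\|v\|$ for every $x$.

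**Part (b).** Write $\psi(x)=S\phi(x)+e$. Since $m,r\le2\Lambda^2/\varepsilon^2$, we have $\|e\|\le\delta_1\sqrt m+\delta_2\sqrt p\le c$, so $\|\psi(x)\|\le c$. Now

$$\tilde f(x)-f(x)=\langle\psi(x),\Psi\Delta+E\beta^*\rangle+\big(\langle S\phi(x),Sw\rangle-\langle\phi(x),w\rangle\big)+\langle e,Sw\rangle .$$

The first term is $O(\varepsilon)$ by part (a) and (6). The second is $O(\varepsilon)$ by the column appended to $W$. By Hoeffding's inequality, with probability at least $1-\eta/5$ the third has absolute value at most $c\sqrt L(\delta_1\tau+\delta_2\rho)\le c\varepsilon$.

**Part (c).** Now $S=V^\top$. Put $\omega=C\sqrt{n\|K_\perp\|_2}$, so that $\|B\Delta\|,\|B\beta^*\|\le\omega$. The bracket in (7) equals $\langle B\Delta,B\beta^*\rangle\le\omega^2$, and $\|v\|\le\|Sv\|+\omega$. The argument of part (a) gives $\|v\|\le c(\varepsilon+\omega)$. □

### A.2. The Upper Bound in Theorem 4.2

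**Lemma A.1.** *Draw $m\ge1$ landmarks independently and uniformly from the data. With probability at least $0.9$, every labeling satisfies*

$$\|(I-\Pi)w_y\|\le\|\Gamma^{-1/2}w_y\|\le\min\{\|w_y\|,\,21\Lambda/\sqrt m\}.$$

*Proof.* We have $\Gamma\succeq I$, and $\Gamma$ is the identity on the orthogonal complement of the landmark span. So only the bound $21\Lambda/\sqrt m$ needs proof. Let

$$F=\sup_{\|u\|\le1}\Big(\frac1n\sum_i|\langle u,\phi(x_i)\rangle|-\frac1m\sum_l|\langle u,\phi(z_l)\rangle|\Big)\ge0 .$$

Symmetrization and contraction [22, Chapter 26] give $\mathbb EF\le2/\sqrt m$. Hence $F\le20/\sqrt m$ with probability at least $0.9$.

If $u=\Gamma^{-1/2}u'$ with $\|u'\|=1$, then $\|u\|^2+\sum_l\langle u,\phi(z_l)\rangle^2=1$. Therefore

$$\langle u,w_y\rangle\le C\sum_i|\langle u,\phi(x_i)\rangle|\le\Lambda(F+m^{-1/2}).\qquad\square$$

Use $m'=\min\{m,\lfloor n_*\rfloor\}$ landmarks. Apply Theorem 4.1(a) with $\eta=0.1$, $r=2n_*$ and $\rho=\tau=\min\{R,21\Lambda/\sqrt{m'}\}\ge\varepsilon$. By the lemma, the conclusion covers all $y$ with $\|w_y\|\le R$, with total probability at least $0.8$.

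The function $s\mapsto s\log(2+a/s)$ is increasing, and

$$n_*\log\Big(2+\frac{\Lambda^2}{n_*\varepsilon^2}\Big)=\Theta\Big(n\log\Big(1+\frac{\Lambda^2}{n\varepsilon^2}\Big)\Big).$$

So the first term of (3) is at most a constant times this quantity, and the second is at most $c\rho^2/\varepsilon^2$ times it. If $m'<m$, then $n_*=\Lambda^2/\varepsilon^2$ and $\rho\le c\varepsilon$. In all cases the length is within (4). Running the argument with $\varepsilon/c$ in place of $\varepsilon$ completes the proof. □

## B. The Lower Bound in Theorem 4.2

We plant a hidden vector in the SVM solution and add many samples that lie almost on the margin. The solution records which side of the margin these samples fall on, but short codes do not reveal it.

We use the linear kernel on the unit sphere of $\ell_2$, so the uniform error equals $\|\Phi\hat\beta-w_y\|$. Auxiliary symbols are local to this part. Constants are chosen in this order:

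1. $c_1$, from Lemma B.2;
2. a small power $\theta$ of $1/2$;
3. a large threshold $M$;
4. a small $c_*$.

The constants $c$ do not depend on these choices. The constants in $\lesssim$ and $\gtrsim$ may depend on the first three.

### B.1. Planting a Vector in the Solution

Let $\nu$ be the power of two with $n/24<\nu\le n/12$, and put $\Lambda_0=C\nu$. Since $\Lambda\ge49$, we have $\Lambda_0>2$. Take powers of two $N$ and $q\le\min\{\nu,N\}$, and a number $\rho>0$ with

$$\rho\le R/5,\qquad \rho\sqrt q\le\Lambda_0. \tag{8}$$

Then $\rho^2\le\Lambda/25\le\Lambda_0$. For $\sigma\in\{\pm1\}^N$, let $w_0=\rho\sigma/\sqrt N\in\mathbb R^N$. Split the $N$ coordinates into $q$ equal blocks. The vectors $e_0,e_1,u_j,v_j$ below are orthonormal and orthogonal to $\mathbb R^N$.

An *item* is a vector $a\perp e_0$ with $\|a\|\le1$, together with a sign $y$. It stands for the two samples $\pm a+\sqrt{1-\|a\|^2}\,e_0$ with labels $\pm y$. The training set consists of the following.

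- **Probes:** at most $\nu$ items $(e_1+b_i)/2$ with signs $y_i$, where $b_i\perp e_0,e_1$ and $\|b_i\|^2\le3$.
- **Pins:** $3\nu$ items $e_1/2$ with sign $+$, and $\nu$ such items with sign $-$.
- **Anchors:** for each block, $\nu/q$ items for which $ya$ is $q/(2\Lambda_0)$ times the restriction of $w_0$ to that block. If $q<N$, their signs are $+$. If $q=N$, we take $a$ to be a positive multiple of a coordinate vector, so that $\sigma$ enters only through the labels.
- **Fillers:** all remaining samples equal $e_1$ and have label $+$.

**Lemma B.1.** *There are $\gamma_i\in[-C,C]$ such that $\bar w=w_0+\sum_i\gamma_ib_i$ has the following properties.*

- *If $y_i=+$, then $\gamma_i\ge0$. Moreover $\gamma_i=C$ when $\langle\bar w,b_i\rangle<0$, and $\gamma_i=0$ when $\langle\bar w,b_i\rangle>0$.*
- *If $y_i=-$ and $\langle\bar w,b_i\rangle>-4$, then $\gamma_i=-C$.*
- *If $\|\bar w-w_0\|\le1/2$, then $w_y=2e_1+\bar w$ and $\|w_y\|\le R$.*

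*Proof.* Minimize $\frac12\|w\|^2$ plus $2C$ times the sum of the item losses. Use the hinge loss for probes and pins, and the linear loss $1-y\langle w,a\rangle$ for anchors. The minimizer has the form $w=\sum\alpha\,ya$ with $\alpha\in[0,2C]$. Anchors have $\alpha=2C$ and contribute $w_0$ in total. Any other item has $\alpha=2C$ if its margin is below 1, and $\alpha=0$ if its margin is above 1. Put $\gamma_i=y_i\alpha_i/2$ for the probes.

If $\langle w,e_1\rangle>2$, these rules give $\langle w,e_1\rangle\le\Lambda_0-\Lambda_0=0$. If $\langle w,e_1\rangle<2$, they give $\langle w,e_1\rangle\ge3\Lambda_0-2\Lambda_0>2$. Both are contradictions, so $w=2e_1+\bar w$. Probe $i$ then has margin $y_i(1+\langle\bar w,b_i\rangle/2)$, which proves the first two claims.

For the third, each anchor has margin at most $\rho^2/(2\Lambda_0)+\|\bar w-w_0\|\le1$, and each filler has margin 2. Give both samples of each item the dual weight $\alpha/2$, and give the fillers weight 0. These weights satisfy the SVM optimality conditions with zero offset, and their signed sum is zero. So they solve (2), with or without the equality constraint. Finally, $\|w\|\le2.5+\rho\le R$. □

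### B.2. What Short Codes Cannot Reveal

Let $\sigma$ be uniform. For $i=1,\dots,P$, draw a uniform array $B_i=(B_{i1},\dots,B_{iD})\in\{\pm1\}^{D\times N}$ and a uniform level $\ell_i\in\{1,\dots,D\}$, all independently. Index $i$ owns a *primary* probe whose vector depends only on $B_i$. It may also own a *secondary* probe whose vector depends only on $(\ell_i,B_{i,<\ell_i})$. Split the indices into $d$ equal clusters, and put

$$t_i=\langle\sigma,B_{i\ell_i}\rangle/\sqrt N .$$

Suppose that an accurate $(m,k)$-scheme exists. By averaging, we can fix a seed for which it succeeds, for all labelings with $\|w_y\|\le R$, with probability at least $1/2$ over this random data.

Call $i$ *exposed* if one of its samples is a landmark. The *view* $\mathcal V$ consists of $\sigma$, all pairs $(\ell_i,B_{i,<\ell_i})$, the arrays of the exposed indices, and the codes of all primary probes. It determines all landmarks and all codes.

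**Lemma B.2.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $d\ge1/c_1$, $m\le c_1P$ and $k\le c_1DN$, and that $m\le c_1q$ or $q=N$. Using extra randomness, one can define signs $\zeta\in\{\pm1\}^d$ and a set of marked indices such that:*

1. *every marked $i$ in cluster $j$ has $\zeta_jt_i<-1/8$;*
2. *for any guess $\hat\zeta$ computed from $\mathcal V$ and the marked set, with probability at least $0.9$ there are at least $P/500$ marked indices in clusters with $\hat\zeta_j\ne\zeta_j$.*

*Proof.* **Step 1: conditional means are small.** Let $J$ be the union of the blocks that have an anchor sample among the landmarks. If $q=N$, take $J=\emptyset$ instead. In both cases $|J|\le c_1N$.

Let $Z$ consist of $\sigma_J$ and the pairs $(B_i,\ell_i)$ of the exposed indices. It determines the landmarks. For unexposed $i$, the $2k$ code bits $M_i$ of the primary probe are a function of $(B_i,Z)$. Beyond $Z$ and $\sigma$, the view therefore contains only a separate function of $(Z,B_i,\ell_i)$ for each unexposed $i$. It follows that the arrays are independent given $\mathcal V$, and that for unexposed $i$

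$$\bar B_i:=\mathbb E[B_{i\ell_i}\mid\mathcal V]=\mathbb E[B_{i\ell_i}\mid Z,M_i,\ell_i,B_{i,<\ell_i}].$$

A sign with mean $a$ has entropy at most $1-a^2/(2\ln2)$ bits. The level $\ell_i$ is independent of $(B_i,M_i,Z)$. The chain rule thus gives

$$DN-2k\le H(B_i\mid M_i,Z)=\sum_\ell H(B_{i\ell}\mid B_{i,<\ell},M_i,Z)\le D\Big(N-\frac{\mathbb E\|\bar B_i\|^2}{2\ln2}\Big).$$

Hence $\mathbb E\|\bar B_i\|^2\le3k/D$.

The signs $\sigma_{J^c}$ are uniform and independent of $(\bar B_i,\sigma_J)$. Averaging over them, and applying Jensen's inequality to the part indexed by $J$, we get

$$\mathbb E\big[\mathbb E[t_i\mid\mathcal V]^2\big]=\frac{\mathbb E\langle\sigma_J,\bar B_{i,J}\rangle^2+\mathbb E\|\bar B_{i,J^c}\|^2}{N}\le\frac{|J|}N+\frac{3k}{DN}\le4c_1 .$$

There are at most $c_1P$ exposed indices, and each contributes 1. So the average over all $i$ is at most $5c_1$.

**Step 2: both tails remain likely.** The $t_i$ are independent, with $\mathbb Et_i^2=1$ and $\mathbb Et_i^4\le3$. Hölder's inequality gives $\mathbb E|t_i|\ge1/\sqrt3>0.57$. The averages of $|t_i|$ and $t_i^2$ have variance $O(1/P)$, and so do their conditional expectations given $\mathcal V$. For small $c_1$, the Markov and Chebyshev inequalities show that, with probability at least $0.97$,

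$$\operatorname{avg}_i|\mathbb E[t_i\mid\mathcal V]|\le0.05,\qquad\operatorname{avg}_i\mathbb E[|t_i|\mid\mathcal V]\ge0.55,\qquad\operatorname{avg}_i\mathbb E[t_i^2\mid\mathcal V]\le2 .$$

Let $p_i=\min_\pm\Pr(\pm t_i>1/8\mid\mathcal V)$. For the minimizing sign,

$$\tfrac12\big(\mathbb E[|t_i|\mid\mathcal V]-|\mathbb E[t_i\mid\mathcal V]|\big)\le\mathbb E[(\pm t_i)_+\mid\mathcal V]\le\tfrac18+\sqrt{p_i\,\mathbb E[t_i^2\mid\mathcal V]} .$$

Averaging and applying Cauchy–Schwarz gives $\operatorname{avg}_ip_i\ge1/128$ on the event above.

**Step 3: marking.** Draw $\zeta$ uniformly and independently of everything else. If $i$ lies in cluster $j$ and $\zeta_jt_i<-1/8$, mark it independently with probability

$$p_i\big/\Pr(\zeta_jt_i<-1/8\mid\mathcal V,\zeta).$$

Mark no other index. Given $(\mathcal V,\zeta)$, the marks are independent Bernoulli variables with means $p_i$. This law does not involve $\zeta$, so $\zeta$ is still uniform given $\mathcal V$ and the marks.

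On the event of Step 2, Chebyshev's inequality gives at least $P/200$ marks with probability at least $0.99$. Given such a view and marked set, the number of marks in wrongly guessed clusters has mean at least $P/400$ and variance at most $P^2/(4d)$. Another application of Chebyshev's inequality finishes the proof. □

Let $q$ be the least power of two with $q\ge\max\{1,m/c_1\}$. Then $q\le\nu$, because $m\le c_*n$. Put

$$\rho_0=\min\{R/5,\Lambda_0/\sqrt q\}\gtrsim\min\{R,\Lambda/\sqrt m\}.$$

In both cases below, a small $c_*$ ensures $d\ge1/c_1$ and $m\le c_1P$. We assume $k\le c_1DN$ and derive a contradiction.

We write $h=\theta\rho/\sqrt N$ and $\hat U_j=\langle\Phi\hat\beta,u_j\rangle$. In both constructions, the labels and the $u_j$-coordinates of all samples are determined by $\mathcal V$ and the marks. Hence so is $\hat U$.

### B.3. The Case $\Lambda^2/(n\varepsilon^2)\ge M$

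**Parameters.** Take $P=d=\nu/2$ and $\rho=\rho_0$, so that (8) holds. Let $N$ be the largest power of two not exceeding $\theta^4\rho^2d/\varepsilon^2$. Since $\rho/\varepsilon\ge\min\{1/c_*,\sqrt{M/24}\}$ is large, we have $N\ge\nu\ge q$. Also

$$\varepsilon\le\theta h\sqrt d\le2\varepsilon .$$

Let $D$ be the largest integer with $C\theta^D\ge h$. We have $C/h\ge\theta\Lambda/(14\varepsilon\sqrt n)$. For large $M$, it follows that $D\ge1$ and

$$DN\gtrsim\frac{\rho_0^2}{\varepsilon^2}\,n\log\frac{\Lambda^2}{n\varepsilon^2}.$$

This is the order of (4) in the present case.

**Probes.** Put $s_j=\theta^{\ell_j}$ and

$$\xi_j=\frac1{\sqrt N}\sum_{\ell=1}^D\theta^{\ell+1}B_{j\ell},\qquad\chi_j=\frac1{\sqrt N}\sum_{\ell\ge\ell_j}\theta^{\ell-\ell_j+1}B_{j\ell}.$$

The primary and secondary probes, both with sign $+$, are given by

$$b_j=\xi_j+v_j,\qquad b_j'=-(\xi_j-s_j\chi_j)-v_j+s_ju_j .$$

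The vector $\xi_j-s_j\chi_j$ involves only levels below $\ell_j$, as required.

Let $\Xi$ and $X$ be the matrices with columns $\xi_j$ and $\chi_j$. Given the levels, each has independent centered entries bounded by $2\theta/\sqrt N$. The variables $\langle w_0,\xi_j\rangle$ and $\langle w_0,\chi_j\rangle-ht_j$ have second moments at most $2\theta^2h^2$. By (F2) and Markov's inequality, with probability at least $0.9$,

$$\|\Xi\|,\|X\|\le c\theta,\qquad\|t\|\le c\sqrt d,\qquad\|\Xi^\top w_0\|,\ \|X^\top w_0-ht\|\le c\theta h\sqrt d. \tag{9}$$

**The solution.** Assume (9). Let $\gamma_j,\gamma_j'$ be the coefficients from Lemma B.1. The $u_j$- and $v_j$-coordinates of $\bar w$ are $U_j=s_j\gamma_j'$ and $V_j=\gamma_j-\gamma_j'$. Its component in $\mathbb R^N$ is $g=w_0+\Xi V+XU$. With $A=\Xi^\top g$ and $T=X^\top g$,

$$\langle\bar w,b_j\rangle=A_j+V_j,\qquad\langle\bar w,b_j\rangle+\langle\bar w,b_j'\rangle=s_j(T_j+U_j). \tag{10}$$

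Lemma B.1 gives

$$V_j(A_j+V_j)+U_j(T_j+U_j)=\gamma_j\langle\bar w,b_j\rangle+\gamma_j'\langle\bar w,b_j'\rangle\le0 .$$

Summing over $j$ and using Cauchy–Schwarz and (9), we get

$$\|(U,V)\|\le\|(A,T)\|\le ch\sqrt d+c\theta^2\|(U,V)\| .$$

For small $\theta$ this implies

$$\|(U,V)\|\le ch\sqrt d,\qquad\|T-ht\|\le c\theta h\sqrt d. \tag{11}$$

In particular $\|\bar w-w_0\|\le c\varepsilon/\theta\le1/2$, so $w_y=2e_1+\bar w$ and $\|w_y\|\le R$.

We claim that

$$\min\{(-T_j)_+,Cs_j\}-s_j|V_j|\le U_j\le(-T_j)_++s_j|V_j|. \tag{12}$$

For the upper bound, suppose $U_j>(-T_j)_+$. Then $\gamma_j'>0$, so $\langle\bar w,b_j'\rangle\le0$. By (10), $\langle\bar w,b_j\rangle>0$. Hence $\gamma_j=0$ and $U_j=s_j|V_j|$.

For the lower bound, suppose $U_j<\min\{(-T_j)_+,Cs_j\}$. Then $T_j+U_j<0$ and $\gamma_j'<C$, so $\langle\bar w,b_j'\rangle\ge0$. By (10), $\langle\bar w,b_j\rangle<0$. Hence $\gamma_j=C$ and $U_j=s_j(C-V_j)$. This proves (12).

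**Contradiction.** Put $r_j=|T_j-ht_j|+\theta|V_j|+|\hat U_j-U_j|$. If the scheme succeeds, then $\|\hat U-U\|\le\varepsilon$, and (11) gives $\|r\|\le c\theta h\sqrt d$.

Recall that $s_j\le\theta$ and $Cs_j\ge h$. For a marked $j$, (12) therefore gives $\hat U_j\ge h/8-r_j$ if $\zeta_j=+$, and $\hat U_j\le r_j$ if $\zeta_j=-$.

Guess $\hat\zeta_j=+$ exactly when $\hat U_j>h/16$. A wrong guess at a marked index forces $r_j\ge h/16$. So there are at most $c\theta^2d<P/500$ such indices. This occurs with probability at least $0.5-0.1$, contradicting Lemma B.2.

### B.4. The Case $\Lambda^2/(n\varepsilon^2)<M$

**Parameters.** Take $P=\nu$ and $D=1$, with no secondary probes. Let $d$ be the largest power of two not exceeding $\min\{\nu,\theta^2\Lambda_0^2/\varepsilon^2\}$. Then

$$d\gtrsim\Lambda^2/\varepsilon^2,\qquad\varepsilon\sqrt d\le\theta\Lambda_0,\qquad\Lambda_0/\sqrt d\lesssim\varepsilon,$$

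and $d\ge\theta^{-2}$ for small $c_*$. We set $\rho=\Lambda_0\sqrt N/(\theta^2d)$, with $N$ chosen as follows.

- If $\rho_0\ge\Lambda_0/(\theta\sqrt d)$, let $N$ be the largest power of two not exceeding $\theta^4d^2\rho_0^2/\Lambda_0^2$. Then $\rho\le\rho_0$ and $q\le\Lambda_0^2/\rho_0^2\le\theta^2d\le N$.
- Otherwise, let $N=\theta^2d$ and reset $q=N$. Then $\rho\sqrt q=\Lambda_0$ and $\rho_0<\rho\lesssim\varepsilon$.

In both cases (8) holds, $N\ge\theta^2d$, and $h=\Lambda_0/(\theta d)\le\theta$ for small $c_*$. Moreover,

$$N\gtrsim\Big(1+\frac{\rho_0^2}{\varepsilon^2}\Big)\frac{\Lambda^2}{\varepsilon^2},$$

which is the order of (4) in the present case.

**Probes.** For $i$ in cluster $j$, let $b_i=\xi_i+u_j$ with $\xi_i=\theta B_{i1}/\sqrt N$. Give the probe the sign $+$ if $i$ is marked, and $-$ otherwise. The samples and their codes do not depend on these signs.

Let $\Xi$ have columns $\xi_i$. By (F2) and Markov's inequality, with probability at least $0.9$,

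$$\|\Xi\|^2\le c\theta^2(1+\nu/N)\le c\nu/d,\qquad\|t\|\le c\sqrt\nu. \tag{13}$$

**The solution.** Assume (13). The $u_j$-coordinate $U_j$ of $\bar w$ is the sum of the $\gamma_i$ over cluster $j$. Thus $|U_j|\le\Lambda_0/d=\theta h$. Since $\|\gamma\|\le C\sqrt\nu$,

$$\|\bar w-w_0\|^2=\|\Xi\gamma\|^2+\|U\|^2\le c\Lambda_0^2/d\le1/4 .$$

So $w_y=2e_1+\bar w$ and $\|w_y\|\le R$. For $i$ in cluster $j$,

$$\langle\bar w,b_i\rangle=ht_i+r_i,\qquad r_i=(\Xi^\top\Xi\gamma)_i+U_j,$$

and (13) gives $\|r\|\le c\theta h\sqrt\nu$.

Define $\gamma_i^0=-C$ for unmarked $i$, and $\gamma_i^0=C\cdot\mathbf 1[\zeta_j=+]$ for marked $i$ in cluster $j$. By Lemma B.1, $\gamma_i\ne\gamma_i^0$ requires $|r_i|\ge h/8$ if $i$ is marked, and $|ht_i+r_i|\ge4$ if it is not. The number of such indices is at most $c(\theta^2+h^2)\nu\le c\theta^2\nu$.

**Contradiction.** Let $n_j$ be the number of marks in cluster $j$. The sum of the $\gamma_i^0$ over that cluster is

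$$U_j^0=-C(\nu/d-n_j)+Cn_j\,\mathbf 1[\zeta_j=+].$$

If the scheme succeeds, then

$$\|\hat U-U^0\|_1\le\varepsilon\sqrt d+c\theta^2C\nu\le c\theta C\nu .$$

The two possible values of $U_j^0$ are determined by the marks. Guess the sign whose value is closer to $\hat U_j$. A wrong guess forces $|\hat U_j-U_j^0|\ge Cn_j/2$. So the wrongly guessed clusters contain at most $c\theta\nu<P/500$ marks. This occurs with probability at least $0.4$, contradicting Lemma B.2.

In both cases $k>c_1DN$, which proves the lower bound in (4). □
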